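# Existence and Stability of Stationary Points of Alternating Mahalanobis Distance Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares CP approximation is ill-posed: on an open set of real tensors there is no best approximation, and the components of every minimizing sequence diverge. Alternating Mahalanobis distance minimization (AMDM), introduced by Singh and Solomonik, seeks a different decomposition, whose dual factors spectrally diagonalize the tensor. They left open whether such a decomposition exists for a tensor without low-rank structure. We prove that it exists for almost every complex tensor, at every rank up to the smallest mode length. For almost every real tensor with mode lengths $I$, we prove existence at all ranks up to $(I+1)/2$ in orders 3 and 4, and up to $I/4$ in every order. We also show that, for almost every real or complex tensor, approximately stationary points of AMDM cannot have diverging components. The proofs combine a compactness property of the log-determinant barrier with a topological minimax argument. Examples show that "almost every" cannot be replaced by "every", and that the real case needs some restriction on the format.

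## 1. Introduction

A rank $R$ CP decomposition approximates a tensor $\mathcal T$ of order $N\ge3$ and dimensions $I_1\le\dots\le I_N$ by

$$[\![A^{(1)},\dots,A^{(N)}]\!]=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)}.$$

The factors are usually fitted in the Frobenius norm by alternating least squares (ALS). De Silva and Lim [6, Theorem 8.4] showed that in every real order 3 format with $I_1\geq2$, an open set of tensors has no best rank 2 approximation. Over the complex numbers, Qi, Michałek and Lim [16] proved that a best approximation almost always exists.

Singh and Solomonik [20] proposed AMDM, which replaces the ALS update by

$$A^{(n)}\leftarrow U^{(n)}:=T_{(n)}\bigodot_{m\ne n}A^{(m)\dagger T}.\tag{1.1}$$

They proved local superlinear convergence to exact decompositions with factors of full column rank. In approximation problems, they observed much better conditioned decompositions than those found by ALS. Han and Zhang [12] analyze an update of the same type for a low-rank signal with noise.

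The convergence analysis for approximation in [20] assumes that (1.1) has a stationary point. Determining when one exists is posed there as an open problem. We address that problem here, with no low-rank assumption on the tensor.

### 1.1. Motivation: Spectral Diagonalization of an Arbitrary Tensor

A *stationary point of rank $R$* is a tuple of $I_n\times R$ matrices $A^{(n)}$ of full column rank such that $U^{(n)}=A^{(n)}$ for all $n$. This requires $R\le I_1$. In terms of the dual factors $X^{(n)}=A^{(n)\dagger H}$, the stationary points are the critical points of the function introduced in [20],

$$\mathcal L_{\mathcal T}=\operatorname{Re}\big\langle[\![X^{(1)},\dots,X^{(N)}]\!],\mathcal T\big\rangle-\frac12\sum_{n=1}^N\log\det\big(X^{(n)H}X^{(n)}\big).\tag{1.2}$$

At such a point, the tensor $\mathcal Z=\mathcal T\times_1X^{(1)H}\cdots\times_NX^{(N)H}$ is *spectrally diagonal*:

$$z_{j\dots j\,i\,j\dots j}=\delta_{ij}\quad\text{for every position of the index } i.\tag{1.3}$$

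Moreover, contracting $\mathcal T$ with the $r$th dual vectors in all modes but the $n$th gives a vector in the column space of $X^{(n)}$. For a matrix, these conditions describe pairs of singular subspaces. The existence question therefore asks whether this part of the SVD extends to higher order.

The usual arguments do not answer it. The domain of (1.2) is not compact, and the function is unbounded in both directions. The implicit function theorem gives stationary points near tensors that have an exact decomposition with full-rank factors, but says nothing elsewhere.

Two cases are classical. For $R=1$, the stationary points are singular vector tuples with nonzero singular value; see [10]. For complex tensors with $R=I_1=\dots=I_N$, the equations are holomorphic, so generic existence follows from the Lasker–Wakeford Jacobian criterion for canonical forms; see [9]. That criterion does not give generic existence over the reals or for rectangular complex factors, whose pseudoinverses involve conjugation.

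### 1.2. Existence Results

Let $R\le I_1$. In Theorems 6.2 and 7.3 we show that every tensor outside a closed semialgebraic set of lower dimension has a stationary point of rank $R$, in each of the following cases.

1. The tensors are complex. No further condition is needed.
2. The tensors are real, $I_{N-1}\ge2R-1$, and $I_N>\lceil N/2\rceil(R-1)$. In orders 3 and 4, the first inequality implies the second.
3. The tensors are real and $4R\le I_1$.

In cases 2 and 3 the factors are real. Case 2 covers the formats and ranks of all approximation experiments in [20] that have $R\le I_1$.

The ranks obtained are linear in the mode length. By comparison, the largest exactly diagonal tensor with nonzero diagonal that can be obtained from a generic $I\times I\times I$ tensor by linear maps has size $\Theta(\sqrt I)$ [7]. Requiring the zero pattern of (1.3) in orthogonal bases defines a special class of tensors, studied in [18].

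For real order 3 tensors and $R=2$, Section 8 gives a necessary and sufficient condition that is valid for every tensor. We do not settle the real case in general outside the ranges of Theorem 6.2.

### 1.3. Stability Results

For almost every real or complex tensor and every $R\le I_1$, the stationary points are finite in number and depend smoothly on the tensor. Theorem 4.3 gives a global error bound. Suppose that the $N$ available AMDM updates would change the reconstructed tensor by a small total amount $\delta$. Then the rank-one components are within $O(\delta)$ of those of a stationary point. No boundedness or proximity assumption is made on the factors. The corresponding statement for ALS fails on an open set of tensors.

### 1.4. Approach and Earlier Ideas

We regard (1.2) as a function on a manifold of rank $R$ tensors. If no tensor near $\mathcal T$ had a stationary point, the normalized gradient flow would exist for all time and would drive every compact set to arbitrarily low levels. We construct cohomology classes that prevent this.

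Arguments of this form are standard in minimax theory [17]. For square factors, our compactness lemma amounts to the known closedness of the special linear orbit of the unit tensor [5]. The Vandermonde class of Section 5.2 is the one used for orthogonal frames by Blagojević and Karasev [2]. The complex case uses vanishing cycles [14] and integration over tubes [11].

## 2. Background

### 2.1. Notation and Definitions

Fix $\mathbb K\in\{\mathbb R,\mathbb C\}$, $N\ge3$, and $1\le R\le I_1\le\dots\le I_N$. The space $\mathbb T=\mathbb K^{I_1\times\cdots\times I_N}$ has inner product $\langle\mathcal X,\mathcal T\rangle=\sum x_{i_1\dots i_N}\bar t_{i_1\dots i_N}$ and Frobenius norm $\|\cdot\|$. We write $T_{(n)}$ for the mode-$n$ matricization. The symbols $\circ$, $\ast$ and $\odot$ denote the outer, Hadamard and Khatri–Rao products.

The dual of a matrix $A$ of full column rank is $X=A(A^HA)^{-1}$. The dual of $X$ is $A$, and we have $X^HA=I$ and $A^{\dagger T}=\bar X$. Two factor tuples are identified if they have the same rank-one terms up to order. Passing to duals respects this identification.

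We denote by $\mathbb S\subset\mathbb T$ the set of tensors that have a stationary point of rank $R$ over $\mathbb K$. Homology and cohomology have coefficients in $\mathbb F_2$ if $\mathbb K=\mathbb R$, and in $\mathbb Q$ if $\mathbb K=\mathbb C$.

### 2.2. Tools from Geometry and Topology

We use the following standard results.

**(T1) Semialgebraic sets [3, 8].** If $E$ is nonempty and semialgebraic, then $\dim(\overline E\setminus E)<\dim E$. Semialgebraic maps do not increase dimension. The critical values of a smooth semialgebraic map form a semialgebraic set of lower dimension than the target. If $g$ is a continuous semialgebraic function on a compact semialgebraic set, then $\{g\le0\}\hookrightarrow\{g\le\eta\}$ is a homotopy equivalence for all small $\eta>0$.

**(T2) Duality [4, Section VI.8].** Let $S$ be a closed semialgebraic $m$-manifold, oriented over the coefficient field, and let $L\subset K$ be compact semialgebraic subsets. Then

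$$H_{m-j}(K,L)\cong H^j(S\setminus L,S\setminus K),\qquad H^j(K,L)\cong H_{m-j}(S\setminus L,S\setminus K),$$

naturally with respect to inclusions. Such sets can be triangulated simultaneously, so excision applies to their unions.

**(T3) Characteristic classes [15].** By the Euler class we mean the top Stiefel–Whitney class over $\mathbb R$ and the top Chern class over $\mathbb C$. It is multiplicative under direct sums and additive under tensor products of line bundles. It restricts to zero on the set where a given section is nonzero.

The Wu classes $\nu_j$ of a closed $m$-manifold are defined by $\nu_jy=\mathrm{Sq}^jy$ for all $y$ of degree $m-j$. They vanish when $2j>m$. The total Wu class is the unique solution of $\mathrm{Sq}(\nu)=w$, where $w$ is the total Stiefel–Whitney class.

**(T4) Generic triviality [21].** Let $X$ be a complex projective variety, and let finitely many closed subvarieties of $X\times\mathbb C^m$ be given. Over some nonempty Zariski open subset of $\mathbb C^m$, the projection has local topological trivializations that respect these subvarieties.

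## 3. Basic Description of the Stationary Points

Let

$$M=\big\{[\![X^{(1)},\dots,X^{(N)}]\!]:\ X^{(n)}\in\mathbb K^{I_n\times R}\text{ has full column rank for all }n\big\}.$$

This is a semialgebraic orbit of $\prod_n GL(I_n,\mathbb K)$. It is therefore an embedded submanifold of $\mathbb T$, and its parametrization by factors is a submersion. We give it the induced Riemannian metric.

The rank-one terms of each $\mathcal X\in M$ are unique up to order [19]. Hence ordered tuples of terms form an $R!$-fold covering of $M$, and

$$v(\mathcal X)=\prod_n\det(X^{(n)H}X^{(n)})^{1/2}$$

is a well-defined smooth semialgebraic function on $M$. We can now write (1.2) as

$$\mathcal L_{\mathcal T}(\mathcal X)=\operatorname{Re}\langle\mathcal X,\mathcal T\rangle-\log v(\mathcal X).$$

The norm of its gradient is a backward error.

**Lemma 3.1.** *Let $\mathcal X\in M$ be formed from the duals of $A^{(1)},\dots,A^{(N)}$. These factors are stationary for $\mathcal T$ if and only if $\nabla\mathcal L_{\mathcal T}(\mathcal X)=0$. In general, $\|\nabla\mathcal L_{\mathcal T}(\mathcal X)\|$ is the distance from $\mathcal T$ to the set of tensors for which they are stationary.*

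*Proof.* The derivative of (1.2) in a direction $\dot X^{(n)}$ is $\operatorname{Re}\langle\dot X^{(n)},U^{(n)}-A^{(n)}\rangle$. This proves the first claim, because the parametrization is a submersion. For the second, note that $\nabla\mathcal L_{\mathcal T}(\mathcal X)=\Pi\mathcal T-\nabla\log v(\mathcal X)$, where $\Pi$ is the orthogonal projection onto the tangent space at $\mathcal X$. ∎

The manifold $M$ is not closed, which is the source of diverging components in least squares approximation. The next lemma shows that the barrier detects every approach to its boundary.

**Lemma 3.2.** *For every $b>0$, the set $\{\mathcal X\in M:\|\mathcal X\|\le b,\ v(\mathcal X)\ge1/b\}$ is compact.*

*Proof.* Write $\mathcal X=\sum_r\lambda_r\,x_r^{(1)}\circ\cdots\circ x_r^{(N)}$ with $\lambda_r>0$ and unit vectors $x_r^{(n)}$. Let $G_n$ be the Gram matrix of the vectors in mode $n$. Then $\det G_n\le1$ and

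$$v(\mathcal X)=\prod_r\lambda_r\prod_n(\det G_n)^{1/2}.$$

Fix a mode $m$, and choose two further modes $n$ and $k$. The product of the $R$ nonzero singular values of $X_{(n)}$ is

$$\prod_r\lambda_r\,\Big(\det G_n\,\det\big(\mathop{\ast}_{l\ne n}G_l\big)\Big)^{1/2},$$

and it is at most $\|\mathcal X\|^R$. Oppenheim's inequality [13] states that $\det(G\ast H)\ge\det G\prod_rh_{rr}$ for positive semidefinite $G$ and $H$. It gives $\det(\ast_{l\ne n}G_l)\ge\det G_k$. Consequently,

$$v(\mathcal X)\le\prod_r\lambda_r\,(\det G_n\det G_k\det G_m)^{1/2}\le\|\mathcal X\|^R(\det G_m)^{1/2}.$$

On the set in question, every $\det G_m$ is thus bounded away from zero. The normalized factors lie in a compact set of full-rank matrices, so their duals are bounded.

Each $\lambda_r$ is the contraction of $\mathcal X$ with the $r$th columns of these duals, and is therefore bounded above. Since $\prod_r\lambda_r\ge1/b$, each is also bounded away from zero. Every sequence in the set consequently has a subsequence converging within the set. ∎

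## 4. Stability of the Stationary Points

We first describe how the stationary points vary with the input tensor.

**Lemma 4.1.** *There is a closed semialgebraic set $\mathbb D\subset\mathbb T$ of lower dimension with the following property. Every $\mathcal T\notin\mathbb D$ is the center of an open ball $O$ on which there are $k\ge0$ smooth maps $\mathcal X_1,\dots,\mathcal X_k:O\to M$. For each $\mathcal T'\in O$, their values are distinct and are exactly the critical points of $\mathcal L_{\mathcal T'}$. In particular,*

$$\overline{\mathbb S}\setminus\mathbb D\subset\mathbb S.\tag{4.1}$$

*Proof.* Let $\Lambda=\{(\mathcal X,\mathcal T):\nabla\mathcal L_{\mathcal T}(\mathcal X)=0\}$. Its fiber over $\mathcal X$ is a translate of the normal space of $M$ at $\mathcal X$. Thus $\Lambda$ is a semialgebraic manifold of the same dimension as $\mathbb T$.

Let $\Lambda'$ be its homeomorphic image under

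$$(\mathcal X,\mathcal T)\mapsto\big(\mathcal X/(1+\|\mathcal X\|),\,\mathcal T\big).$$

Define $\mathbb D$ as the closure of the union of two sets: the projection of $\overline{\Lambda'}\setminus\Lambda'$ to the second coordinate, and the critical values of the projection $\Lambda\to\mathbb T$. By (T1), $\mathbb D$ has lower dimension.

Let $O$ be a ball disjoint from $\mathbb D$. The part of $\Lambda'$ over any compact subset of $O$ is closed and bounded. Over $O$, the projection $\Lambda\to\mathbb T$ is therefore a proper local diffeomorphism. It is a finite covering, possibly empty, and it is trivial because $O$ is a ball. Its sheets give the maps $\mathcal X_j$. If $O$ meets $\mathbb S$, then $k\ge1$, which proves (4.1). ∎

We next bound the backward error by a quantity that the algorithm can compute. For given factors of full column rank, set

$$\mathcal E_n=[\![A^{(1)},\dots,U^{(n)}-A^{(n)},\dots,A^{(N)}]\!],\qquad\delta=\sum_{n=1}^N\|\mathcal E_n\|.$$

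Here $\mathcal E_n$ is the change in the reconstructed tensor that an update of mode $n$ would cause. All $N$ trial updates start from the same factors.

Call the factors *calibrated* if their duals satisfy $\langle x_r^{(1)}\circ\cdots\circ x_r^{(N)},\mathcal T\rangle=1$ for every $r$. This holds after any update that produces a full-rank factor, since then $X^{(n)H}U^{(n)}=I$.

**Lemma 4.2.** *Calibrated factors are stationary for $\mathcal T-\sum_n\mathcal E_n$.*

*Proof.* Put $E^{(n)}=U^{(n)}-A^{(n)}$. Calibration says that $E^{(n)T}\bar X^{(n)}$ has zero diagonal. Using $A^{(l)T}\bar X^{(l)}=I$ and $N\ge3$, we obtain

$$(\mathcal E_n)_{(m)}\bigodot_{l\ne m}\bar X^{(l)}=\begin{cases}E^{(n)},&m=n,\\ A^{(m)}\big(I\ast (E^{(n)T}\bar X^{(n)})\big)=0,&m\ne n.\end{cases}$$

The mode-$m$ update for $\mathcal T-\sum_n\mathcal E_n$ is therefore $U^{(m)}-E^{(m)}=A^{(m)}$. ∎

**Theorem 4.3.** *Every $\mathcal T\notin\mathbb D$ has finitely many stationary points of rank $R$, and each depends smoothly on $\mathcal T$. There are constants $\epsilon,C>0$, depending on $\mathcal T$ and $R$, such that all calibrated factors with $\delta\le\epsilon$ satisfy the following.*

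1. *After reordering, their rank-one terms are within $C\delta$ of the terms of a stationary point.*
2. *Their column-normalized factor matrices have condition number at most $C$.*

*If the AMDM iterates retain full column rank and $\delta$, evaluated after each update, tends to zero, then the iterates converge to a single stationary point.*

*Proof.* The first sentence follows from Lemma 4.1. Choose $\epsilon$ so that the closed ball of radius $\epsilon$ about $\mathcal T$ lies in $O$. By Lemma 4.2, the dual tensor of the given factors is $\mathcal X_j(\mathcal T')$ for some $j$ and some $\mathcal T'$ with $\|\mathcal T'-\mathcal T\|\le\delta$.

Each map $\mathcal X_j$ lifts smoothly to ordered tuples of terms, and dualization is smooth. The terms of the decomposition are therefore Lipschitz functions of $\mathcal T'$ on the closed ball. The normalized factors range over a compact set of full-rank matrices. This proves 1 and 2.

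If $\delta\to0$, the reconstructed tensors approach a finite set, while the distance between consecutive ones tends to zero. They converge to one element of that set. Distinct stationary points have distinct reconstructed tensors, so claim 1 gives convergence of the terms. ∎

To see that this fails for ALS, take a tensor in the open set of [6, Theorem 8.4] and a minimizing sequence of rank 2 approximations. An ALS update lowers the squared residual by exactly the squared norm of the change in the reconstructed tensor. All these trial changes therefore tend to zero along the sequence. The rank-one terms nevertheless diverge, since a bounded subsequence would yield a best approximation.

## 5. A Topological Criterion for Existence

By (4.1), it remains to prove that $\mathbb S$ is dense. This section applies to both fields.

Let $P=\prod_n\mathbb{KP}^{I_n-1}$ and $f(x)=\langle x^{(1)}\circ\cdots\circ x^{(N)},\mathcal T\rangle$. Define

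$$Y=\{x\in P:f(x)=0\},\qquad\Omega=P\setminus Y.$$

Let $F\subset P^R$ consist of the tuples $(x_1,\dots,x_R)$ whose vectors are linearly independent in every mode. We call $\mathcal T$ *linked* if there are a nonzero class $\theta\in H^*(\Omega^R)$ and a compact set $K\subset F$ such that $\theta$ restricts to zero on $\Omega^R\setminus K$.

### 5.1. Deformation by the Gradient Flow

**Lemma 5.1.** *Every linked tensor belongs to $\overline{\mathbb S}$.*

*Proof.* Suppose that $\mathcal T$ is linked and lies outside $\overline{\mathbb S}$. By Lemma 3.1, there is $\epsilon>0$ such that $\|\nabla\mathcal L_{\mathcal T}\|\ge\epsilon$ on all of $M$.

*Step 1: the flow exists for all time.* Consider the vector field $-\nabla\mathcal L_{\mathcal T}/\|\nabla\mathcal L_{\mathcal T}\|^2$. Its trajectories have speed at most $1/\epsilon$ and decrease $\mathcal L_{\mathcal T}$ at unit rate. On a bounded time interval, both $\|\mathcal X\|$ and

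$$\log v(\mathcal X)=\operatorname{Re}\langle\mathcal X,\mathcal T\rangle-\mathcal L_{\mathcal T}(\mathcal X)$$

are therefore bounded. By Lemma 3.2, the trajectory stays in a compact subset of $M$ during that interval. Hence the flow is defined for all positive times.

*Step 2: a nonzero map in homology.* Let $S$ be the closed manifold of $R$-tuples of rank-one tensors of unit norm, with projection $\pi:S\to P^R$. Over $\mathbb C$ it is a principal torus bundle over $P^R$, and so is orientable. Define

$$g(x)=\min_r\operatorname{Re}f(x_r),\qquad S_\eta=\{g\le\eta\},\qquad W=S\setminus S_0.$$

The map $\pi:W\to\Omega^R$ is a homotopy equivalence. Over $\mathbb R$ it is a homeomorphism, and over $\mathbb C$ it is a trivial bundle whose fiber is a product of open half circles.

Enlarge $K$ to a set of the form $\{\prod_n\det G_n\ge\kappa\}$ with $\kappa>0$, so that it is semialgebraic. Put $\hat K=\pi^{-1}(K)$. The class $\pi^*\theta$ is nonzero on $W$ and zero on $W\setminus\hat K$. Thus the map $H^*(W,W\setminus\hat K)\to H^*(W)$ is nonzero.

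By (T2), the map $H_*(\hat K\cup S_0,S_0)\to H_*(S,S_0)$ is nonzero. Excision and (T1) now give an $\eta>0$ for which

$$H_*(\hat K,\hat K\cap S_0)\longrightarrow H_*(S,S_\eta)\quad\text{is nonzero.}\tag{5.1}$$

*Step 3: the flow makes this map zero.* Lift the flow through the covering

$$\pi^{-1}(F)\times(0,\infty)^R\to M,\qquad(x,\lambda)\mapsto\sum_r\lambda_rx_r.$$

In these coordinates,

$$\mathcal L_{\mathcal T}(x,\lambda)=\sum_r\big(\lambda_r\operatorname{Re}f(x_r)-\log\lambda_r\big)+h(x),\qquad h=-\frac12\sum_n\log\det G_n\ge0.$$

Set $\ell=R(1+\log\eta)$. Since $\lambda a-\log\lambda\ge1+\log a$ for $a,\lambda>0$, we have

$$\mathcal L_{\mathcal T}(x,\lambda)\le\ell\quad\Longrightarrow\quad x\in S_\eta.\tag{5.2}$$

For $x\in\hat K$, choose the weights $\lambda_r(x)=1/(\mu+\max\{\operatorname{Re}f(x_r),0\})$, where $\mu>0$. If $x\in\hat K\cap S_0$, at least one weight equals $1/\mu$, and so

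$$\mathcal L_{\mathcal T}(x,\lambda(x))\le R+\log\mu+(R-1)\log(\mu+\|\mathcal T\|)+\max_{\hat K}h.$$

Fix $\mu$ so small that the right side is at most $\ell$.

Start the flow at $(x,\lambda(x))$ and project it to $S$. This is a homotopy of the inclusion of $\hat K$. By (5.2), it keeps $\hat K\cap S_0$ inside $S_\eta$. Since $\hat K$ is compact, all trajectories are below level $\ell$ after a finite time, and then the whole image lies in $S_\eta$. The map in (5.1) is therefore zero, a contradiction. ∎

### 5.2. The Class of Orthogonal Frames

Our first choice for $K$ is the set of tuples that are orthogonal in every mode. Let $L_n$ be the dual tautological line bundle of the $n$th factor of $P$, with Euler class $s_n$. The form $f$ is a section of $L_1\otimes\cdots\otimes L_N$, so

$$s_1+\dots+s_N=0\quad\text{in }H^*(\Omega).\tag{5.3}$$

Say that $\mathcal T$ *realizes* a vector $a\in\mathbb Z_{\ge0}^{N-1}$ if there is a class $\gamma\in H_*(\Omega)$ on which every polynomial in $s_1,\dots,s_{N-1}$ evaluates to its coefficient of $s_1^{a_1}\cdots s_{N-1}^{a_{N-1}}$. If $a$ is realized, then so is every coordinatewise smaller vector, by taking the cap product of $\gamma$ with a monomial.

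**Lemma 5.2.** *Let $\sigma_1,\dots,\sigma_{N-2}$ be bijections from $\{1,\dots,R\}$ to $\{0,\dots,R-1\}$. Put $b_r=2(r-1)$ if $\mathbb K=\mathbb R$, and $b_r=R-1$ if $\mathbb K=\mathbb C$. If $\mathcal T$ realizes each of the vectors*

$$a^{(r)}=(\sigma_1(r),\dots,\sigma_{N-2}(r),b_r),\qquad r=1,\dots,R,$$

*then $\mathcal T$ is linked.*

*Proof.* Write $L_{nr}$ and $s_{nr}$ for the pullbacks from the $r$th factor of $P^R$. Put $\mathbf s_n=(s_{n1},\dots,s_{nR})$ and $\Delta(\mathbf y)=\prod_{r<r'}(y_r-y_{r'})$.

The inner products $\langle x_r^{(n)},x_{r'}^{(n)}\rangle$ form a section of

$$\bigoplus_n\bigoplus_{r<r'}L_{nr}\otimes\bar L_{nr'}.$$

Its zero set $K$ is a compact subset of $F$. The Euler class $\prod_n\Delta(\mathbf s_n)$ restricts to zero outside $K$. By (5.3), its restriction to $\Omega^R$ is

$$\theta=\pm\Delta(\mathbf s_1)\cdots\Delta(\mathbf s_{N-1})\,\Delta(\mathbf s_1+\dots+\mathbf s_{N-1}).$$

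It remains to show that $\theta\ne0$. Let $\gamma_r$ realize $a^{(r)}$. The value of $\theta$ on $\gamma_1\times\cdots\times\gamma_R$ is the coefficient of $\prod_{n,r}s_{nr}^{a_n^{(r)}}$ in the displayed polynomial.

For each $n\le N-2$, this monomial has degree $\binom R2$ in $\mathbf s_n$, which is already the degree of $\Delta(\mathbf s_n)$. The last factor can therefore contribute only through $\mathbf s_{N-1}$. Up to sign, the required coefficient is that of $\prod_ry_r^{b_r}$ in $\Delta(\mathbf y)^2$.

Over $\mathbb F_2$, we have $\Delta(\mathbf y)^2=\Delta(y_1^2,\dots,y_R^2)$, so the coefficient is 1. Over $\mathbb Q$, each of the $R!$ monomials $\prod_r y_r^{\sigma(r)}$ of $\Delta$ pairs with $\prod_r y_r^{R-1-\sigma(r)}$. All these products have the same sign, so the coefficient is $\pm R!$. ∎

To construct the classes $\gamma_r$, let $P'=\prod_{n<N}\mathbb{KP}^{I_n-1}$ and write

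$$f(x)=\sum_{i=1}^{I_N}c_i(x')\,x_i^{(N)},\qquad x'\in P'.$$

Let $Z\subset P'$ be the common zero set of the forms $c_i$. The map $x'\mapsto(x',[\overline{c(x')}])$ sends $P'\setminus Z$ into $\Omega$ and preserves $s_1,\dots,s_{N-1}$. Therefore $a$ is realized whenever the homology class of $\prod_n\mathbb{KP}^{a_n}$ in $P'$ has a representative disjoint from $Z$.

**Lemma 5.3.** *Almost every tensor realizes all $a$ such that $a_n<I_n$ for each $n$ and $\sum_na_n<I_N$.*

*Proof.* Fix a product of coordinate subspaces $\prod_n\mathbb{KP}^{a_n}\subset P'$. For each of its points, $c(x')=0$ imposes $I_N$ independent linear conditions on $\mathcal T$. The pairs $(x',\mathcal T)$ satisfying these conditions have dimension $\dim\mathbb T+\sum_na_n-I_N$, counted over $\mathbb K$. Their projection to $\mathbb T$ has measure zero. For all other tensors, the product is disjoint from $Z$. ∎

## 6. Existence for Real Tensors

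Lemma 5.3 gives a bound on the rank that deteriorates with the order. The next lemma avoids this loss. It uses the smoothness of the zero set to move much larger cycles away from it.

**Lemma 6.1.** *Let $q$ be a power of two with $2\le q\le I_1$, and put $p=q/2-1$. Almost every real tensor realizes $(p,\dots,p,q-1)$.*

*Proof.* Let

$$Q=(\mathbb{RP}^{2p})^{N-2}\times\mathbb{RP}^{q-1}\subset P',$$

and let $Z_Q$ be the common zero set of $c_1,\dots,c_q$ in $Q$. It contains $Z\cap Q$. At each point of $Q$, the values of these forms can be varied independently by varying $\mathcal T$. By parametric transversality, they vanish transversally for almost every $\mathcal T$.

Put $j=(N-2)p$. Then $Z_Q$ is empty or is a closed manifold of dimension $2j-1$. If it is empty, we are done.

Otherwise, its normal bundle is a sum of $q$ copies of $L_1\otimes\cdots\otimes L_{N-1}$. The total Stiefel–Whitney class of this bundle is

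$$(1+s_1+\dots+s_{N-1})^q=1+s_1^q+\dots+s_{N-1}^q=1.$$

Thus $w(Z_Q)=w(Q)|_{Z_Q}$. By (T3), it follows that $\nu(Z_Q)=\nu(Q)|_{Z_Q}$.

We compute $\nu_j(Q)$ one factor at a time. Since $w(\mathbb{RP}^{q-1})=(1+s)^q=1$, the last factor has total Wu class 1. On $\mathbb{RP}^{2p}$, the Wu classes above degree $p$ vanish, and $\nu_p=s^p$ because $\mathrm{Sq}^ps^p=s^{2p}$. Hence

$$\nu_j(Q)=s_1^p\cdots s_{N-2}^p.$$

The restriction of this class to $Z_Q$ is $\nu_j(Z_Q)$, which is zero because $2j>\dim Z_Q$. The class therefore lifts to $H^j(Q,Z_Q)$. By (T2), its Poincaré dual has a representative in $Q\setminus Z_Q$. That dual is the class of $(\mathbb{RP}^p)^{N-2}\times\mathbb{RP}^{q-1}$. ∎

**Theorem 6.2.** *Let $\mathbb K=\mathbb R$ and $R\le I_1$. Assume one of the following conditions:*

- *(a) $I_{N-1}\ge2R-1$ and $I_N>\lceil N/2\rceil(R-1)$;*
- *(b) some power of two $q$ satisfies $2R\le q\le I_1$, as is the case whenever $4R\le I_1$.*

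*Then every $\mathcal T\notin\mathbb D$ has a real stationary point of rank $R$.*

*Proof.* In case (a), put $k=\lceil N/2\rceil$. In Lemma 5.2, take $k-2$ of the bijections to be $r\mapsto r-1$, and the other $N-k$ to be $r\mapsto R-r$. Then $a_n^{(r)}<I_n$ for every $n$, and

$$\sum_na_n^{(r)}=k(r-1)+(N-k)(R-r)\le k(R-1)<I_N.$$

By Lemma 5.3, almost every tensor realizes all the $a^{(r)}$.

In case (b), choose any bijections. We have $\sigma_n(r)\le R-1\le q/2-1$ and $b_r\le2R-2\le q-1$. By Lemma 6.1, almost every tensor again realizes all the $a^{(r)}$.

In either case, Lemmas 5.2 and 5.1 show that $\mathbb S$ is dense. The theorem follows from (4.1). ∎

## 7. Existence for Complex Tensors

Over $\mathbb C$, the class of orthogonal frames suffices when $I_N>(N-1)(R-1)$. For the other formats, we construct classes near a tensor whose hypersurface $Y$ has $R$ singular points, and then transport them to a generic tensor.

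Let $d=\sum_n(I_n-1)$ be the complex dimension of $P$. In the next two lemmas we assume

$$I_N\le(N-1)(R-1),\qquad(N,R)\ne(3,2).\tag{7.1}$$

Since every $I_n$ is at least $R$, this implies

$$d\ge2I_N-1.\tag{7.2}$$

For $r\le R$, let $\mathbf e_r=([e_r],\dots,[e_r])\in P$. Around this point we use the affine chart in which the $r$th coordinate of each mode equals 1.

**Lemma 7.1.** *There is a tensor $\mathcal T_0$ such that, for every $r\le R$, the form $f$ in the chart at $\mathbf e_r$ has a nondegenerate critical point at $\mathbf e_r$ with value zero.*

The proof is combinatorial and is given in Appendix A.

**Lemma 7.2.** *If $\mathcal T$ is sufficiently close to $\mathcal T_0$ and its form $f$ vanishes transversally on $P$, then $\mathcal T$ is linked.*

*Proof.* Choose closed polydiscs $B_r$ about the points $\mathbf e_r$, so small that $B_1\times\cdots\times B_R\subset F$. Fix $r$, and let $z_1,\dots,z_d$ be the coordinates of the chart at $\mathbf e_r$.

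Apply the holomorphic Morse lemma with parameters [1], taking the entries of $\bar{\mathcal T}$ as parameters. It gives coordinates $u$ on a subset of $B_r$, ranging over a ball of fixed radius, in which

$$f=u_1^2+\dots+u_d^2-\tau^2.$$

Here $\tau\to0$ as $\mathcal T\to\mathcal T_0$. The Jacobian $J(u,\mathcal T)=\det(\partial z/\partial u)$ is jointly continuous and nonzero. Transversality implies $\tau\ne0$.

The disc

$$D_r=\{u=\tau y:\ y\in\mathbb R^d,\ \|y\|\le1\}$$

has its boundary in $Y$. We claim that $[D_r]\ne0$ in $H_d(P,Y)$. It suffices to prove that $[\partial D_r]\ne0$ in $H_{d-1}(Y)$.

Since $Y$ is smooth, the Thom isomorphism and the boundary map give the tube map

$$H_{d-1}(Y)\cong H_{d+1}(P,\Omega)\to H_d(\Omega).$$

It sends $[\partial D_r]$, up to sign, to the class of

$$\Gamma=\{u=\tau\zeta y:\ |\zeta-1|=1/2,\ y\in S^{d-1}\}.$$

Indeed, the chain defined by $|\zeta-1|\le1/2$ meets $Y$ transversally, exactly in $\partial D_r$.

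We detect $\Gamma$ using the form

$$\omega=f^{-I_N}\,dz_1\wedge\cdots\wedge dz_d.$$

This form extends holomorphically to all of $\Omega$. Along the hyperplane at infinity in mode $n$, the volume form has a pole of order $I_n$, while $f^{-I_N}$ vanishes to order $I_N\ge I_n$ away from $Y$. As a holomorphic form of top degree, $\omega$ is closed.

On $\Gamma$, we have $f=\tau^2(\zeta^2-1)$ and $du_1\wedge\cdots\wedge du_d=\tau^d\zeta^{d-1}d\zeta\wedge d\mathrm{vol}(y)$. As $\mathcal T\to\mathcal T_0$, it follows that

$$\tau^{2I_N-d}\int_\Gamma\omega\ \longrightarrow\ \pm J(0,\mathcal T_0)\operatorname{vol}(S^{d-1})\oint_{|\zeta-1|=1/2}\frac{\zeta^{d-1}\,d\zeta}{(\zeta^2-1)^{I_N}}.$$

With $\zeta^2$ as the variable of integration, the last integral evaluates to

$$\pi\mathrm i\binom{d/2-1}{I_N-1}=\frac{\pi\mathrm i}{(I_N-1)!}\prod_{j=1}^{I_N-1}\Big(\frac d2-j\Big).$$

This is nonzero by (7.2). Hence $[\Gamma]\ne0$ for $\mathcal T$ close enough to $\mathcal T_0$, and the claim follows.

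The class $[D_r]$ comes from $H_d(B_r\cup Y,Y)$. By (T2), it corresponds to a nonzero class $\theta_r\in H^d(\Omega)$ that comes from $H^d(\Omega,\Omega\setminus B_r)$. The cross product $\theta_1\times\cdots\times\theta_R$ is nonzero by the Künneth formula, and it restricts to zero outside $B_1\times\cdots\times B_R$. ∎

**Theorem 7.3.** *Let $\mathbb K=\mathbb C$. For every format of order $N\ge3$ and every $R\le I_1$, each $\mathcal T\notin\mathbb D$ has a stationary point of rank $R$.*

*Proof.* By (4.1), it suffices to prove that $\mathbb S$ is dense.

Suppose first that $I_N>(N-1)(R-1)$. All entries of the vectors $a^{(r)}$ in Lemma 5.2 are at most $R-1$. Lemmas 5.3, 5.2 and 5.1 then give density.

If $I_N\le(N-1)(R-1)$ and $(N,R)=(3,2)$, the format is $2\times2\times2$. Diagonalizing the pencil of slices shows that almost every such tensor has an exact decomposition with invertible factors. This decomposition is stationary.

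In the remaining case, (7.1) holds. Apply (T4) to $P^R\times\mathbb T$, using the entries of $\bar{\mathcal T}$ as coordinates, with the subvarieties

$$\Big\{\prod_rf(x_r)=0\Big\}\qquad\text{and}\qquad(P^R\setminus F)\times\mathbb T.$$

By Bertini's theorem, we can shrink the resulting Zariski open set so that $f$ vanishes transversally for all its members. This set is dense and connected. The triples $(P^R,\Omega^R,F)$ are therefore homeomorphic for all its members.

Being linked depends only on the homeomorphism type of this triple. By density and Lemma 7.2, one member is linked, so all are. Lemma 5.1 completes the proof. ∎

## 8. Tensors Without Stationary Points

For real order 3 tensors and rank 2, existence can be decided for every input. Let $\operatorname{Det}$ be Cayley's hyperdeterminant, the discriminant of $\det(\alpha Z_1+\beta Z_2)$ for a $2\times2\times2$ tensor with slices $Z_1,Z_2$. A change of basis in one mode multiplies it by the squared determinant of that change. It is positive exactly when real changes of basis transform the tensor into the unit diagonal tensor [6].

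**Proposition 8.1.** *A real order 3 tensor has a real stationary point of rank 2 if and only if*

$$\operatorname{Det}\big(\mathcal T\times_1X^{(1)T}\times_2X^{(2)T}\times_3X^{(3)T}\big)>0$$

*for some real $I_n\times2$ matrices $X^{(n)}$. This fails on a nonempty open set in the format $2\times2\times2$. It holds almost everywhere in every other format with $I_1\ge2$.*

*Proof.* At a stationary point, (1.3) determines all eight entries of $\mathcal Z$, and $\operatorname{Det}\mathcal Z=1$.

Conversely, the ratio

$$\Psi=\frac{\operatorname{Det}\mathcal Z}{\prod_n\det(X^{(n)T}X^{(n)})}$$

depends only on the three column spaces. It attains a maximum on the product of Grassmannians, and this maximum is positive by assumption. Choose bases at the maximum so that $\mathcal Z$ is the unit diagonal tensor.

The hyperdeterminant equals $z_{111}^2z_{222}^2$ plus terms of degree at least two in the other entries. At the chosen point, therefore,

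$$0=d\log\Psi=2(dz_{111}+dz_{222})-2\,d\log v=2\,d\mathcal L_{\mathcal T}.$$

In the format $2\times2\times2$, the condition fails on the nonempty open set $\operatorname{Det}\mathcal T<0$. In any other format, $I_3\ge3$. For almost every tensor, the leading $2\times2$ blocks of the slices then span a space of dimension at least 3. The determinant has signature $(2,2)$ on $\mathbb R^{2\times2}$, so this space contains $Z_1,Z_2$ with $\det Z_1>0>\det Z_2$. Their pencil has positive discriminant. ∎

For matrices, a stationary point exists whenever the rank is at least $R$. The next example shows that full rank of every matricization is not enough for tensors, even when the mode lengths are much larger than $R$.

**Proposition 8.2.** *For $I\ge3$, the $I\times I\times I$ tensor with entries $t_{ijk}=\delta_{i1}\delta_{jk}+\delta_{j1}\delta_{ik}$ has all three matricizations of rank $I$. It has no real or complex stationary point of any rank $R\ge3$.*

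*Proof.* The slices are $\delta_{i1}\mathrm{Id}+e_1e_i^T$ in each of the first two modes, and $e_1e_k^T+e_ke_1^T$ in the third. Each family is linearly independent.

Every transformed tensor has the form $z_{ijk}=\alpha_ip_{jk}+\beta_jq_{ik}$. Expanding both sides verifies the identity

$$\alpha_k\beta_kz_{jjk}+\alpha_j\beta_jz_{kkk}=\alpha_j\beta_kz_{kjk}+\alpha_k\beta_jz_{jkk}.$$

If (1.3) holds, taking $k\ne j$ gives $\alpha_j\beta_j=0$ for every $j$. Since $R\ge3$, one of the vectors $\alpha,\beta$ vanishes at two distinct indices $j,k$. By symmetry, suppose it is $\alpha$. Then (1.3) requires

$$\beta_kq_{kk}=1,\qquad\beta_jq_{kk}=0,\qquad\beta_jq_{jj}=1,$$

which is impossible. ∎

## 9. Conclusion

We have shown that the decomposition sought by AMDM exists for almost every complex tensor at every admissible rank, and for almost every real equidimensional tensor at all ranks up to a fixed fraction of the mode length. In these ranges the stationary points form a nonempty finite set that varies smoothly with the data. Sufficiently accurate approximate stationary points are close to exact ones, a property that least squares approximation lacks on an open set of real tensors.

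Two questions remain open. The first is to classify the real formats and ranks for which existence fails on an open set. For $I\times I\times I$ tensors with $I\geq3$, our theorems leave the range $(I+1)/2<R\le I$ undecided. The second concerns the iteration: our results do not assert that a stationary point attracts AMDM, and they do not bound its Frobenius residual.
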